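# Exact Mixed Social Optima and Nash Equilibria in Large LQG Mean-field Systems with $L^1$-Generic Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear-quadratic-Gaussian (LQG) game between a major agent and a team of $N$ minor agents, with states and controls in the diffusion terms. Feng, Huang and Qiu obtained decentralized strategies with loss $O(N^{-1/2})$, assuming dissipativity, small coupling and an estimate on adjoint processes. We remove all three assumptions for generic time-dependent coefficients, keeping the standard positivity of the weights. Fix any dimensions, any horizon, and a bound on the coefficients and the inverse control weights. For a set of coefficients that is open and dense in the $L^1$ metric, the consistency condition (CC) system is well posed, the mean-field strategy has loss $O(N^{-2})$ against decentralized deviations, and the game has a unique exact decentralized equilibrium for all large $N$. An example without any asymptotic equilibrium shows that some coefficients must be excluded.

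## I. Introduction

Mean-field methods construct decentralized strategies for large populations from a limiting problem. A major agent was introduced into LQG mean-field games in [5], and social optima were studied in [6], [7] and [2]. Minor agents acting collectively against a major agent appear in [1]. For models without a major agent, [8] obtained a loss of $O(1/N)$ per agent relative to the centralized social optimum, [9] obtained $O(1/N)$-Nash equilibria, and [12] constructed exact decentralized equilibria and team optima. The equilibrium results of [9] and [12] depend on the solvability of Riccati equations.

The closest work is that of Feng, Huang and Qiu [3], whose model we adopt. Their Theorem 4 gives an asymptotic equilibrium between the major agent and the team, with loss $O(N^{-1/2})$. Their CC system is solved under a dissipativity inequality (H3) and smallness of six coupling constants. A further hypothesis (H4), on averages of adjoint processes, is left there for future study.

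The question of this paper is what happens without these restrictions. Open-loop games lead to nonsymmetric Riccati equations [11], whose solutions can escape in finite time. The difficulty is real: in Example 2, asymptotic equilibria fail to exist for a whole half-line of coupling strengths. We prove that all such coefficients nevertheless lie in a closed nowhere dense set.

The argument has three stages. First, we reduce the limiting problem to a two-player game and one nonsymmetric Riccati equation. Second, we regard this equation as a control system whose controls are the coefficients of the model. A solution about to blow up can be led quickly to a region where the major agent's volatility feedback is nearly singular. There it can be reset to a value from which it survives for a fixed time. Third, we compare the finite game with its limit in operator norm.

The main result is Theorem 4. It improves [3] in three respects.

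1. Dissipativity and smallness are removed for an open dense set of coefficients, in every dimension and on every horizon (Theorem 1). This is the principal contribution.
2. Whenever the CC system has a solution, (H4) is unnecessary and the loss is $O(N^{-2})$ (Theorem 2). This order is attained.
3. Whenever the CC system is well posed, the finite game has a unique exact equilibrium for large $N$ (Theorem 3).

Genericity refers to bounded sets of time-dependent coefficients with the $L^1$ metric. We claim no density in the $L^\infty$ norm or among constant coefficients. As in [3], deviations are decentralized and open-loop.

Several devices used below are classical: Riccati decoupling [14], rapid switching [13], enlargement of reachable sets by limits of fast motions [10], and rescaling at points of maximal size [4].

Sections II–IV introduce the model, the auxiliary game and the CC system. Section V proves generic solvability. Section VI treats the finite population, and Section VII gives two examples. Three steps that differ for scalar states are proved in the Appendix.

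## II. Problem formulation

Fix $T>0$ and independent scalar Brownian motions $W_0,\dots,W_N$. Let $\mathcal F^0$ be the augmented filtration of $W_0$, and $\mathcal F^i$ that of $(W_0,W_i)$. The corresponding conditional expectations are $\mathbb E^0$ and $\mathbb E^i$. We write $|\cdot|$ for Euclidean and operator norms, and
$$\|z\|^2=\mathbb E\int_0^T|z|^2dt,\qquad \|z\|_Q^2=\mathbb E\int_0^T\langle Qz,z\rangle dt,\qquad k^s=\tfrac12(k+k^\top).$$

The states take values in $\mathbb R^n$ and the controls in $\mathbb R^m$. With $x^{(N)}=N^{-1}\sum_{i\ge1}x_i$, the dynamics are
$$
\begin{aligned}
dx_0&=(A_0x_0+B_0u_0+F_0x^{(N)})dt+(C_0x_0+D_0u_0+\tilde F_0x^{(N)})dW_0,\\
dx_i&=(Ax_i+Bu_i+Fx^{(N)})dt+(Cx_i+Du_i+\tilde Fx^{(N)}+\tilde Gx_0)dW_i,
\end{aligned}\tag{1}
$$
with $x_0(0)=\xi_0$ and $x_i(0)=\xi$. Put $\Xi=(\xi_0,\xi)$. The costs are
$$
\begin{aligned}
\mathcal J_0&=\tfrac12\|x_0-H_0x^{(N)}\|_{Q_0}^2+\tfrac12\|u_0\|_{R_0}^2,\\
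\mathcal J_{soc}&=\tfrac12\sum_{i=1}^N\big(\|x_i-Hx_0-\hat Hx^{(N)}\|_Q^2+\|u_i\|_R^2\big).
\end{aligned}\tag{2}
$$
Let $\mathcal U_i$ be the space of square-integrable $\mathcal F^i$-progressive controls, and $\mathcal U_{-0}=\mathcal U_1\times\dots\times\mathcal U_N$. The basic assumptions of [3] are in force throughout.

- **(H1)** The coefficients in (1) are deterministic, measurable and bounded.
- **(H2)** The matrices in (2) are deterministic, measurable, bounded and symmetric.
- **(SA)** $Q_0,Q\ge0$, and $R_0,R$ are uniformly positive definite.

**Problem 1.** Find $u\in\mathcal U_0\times\mathcal U_{-0}$ such that $u_0$ minimizes $\mathcal J_0(\cdot,u_{-0})$ over $\mathcal U_0$ and $u_{-0}$ minimizes $\mathcal J_{soc}(u_0,\cdot)$ over $\mathcal U_{-0}$.

Let $\theta$ be the list of all coefficients. For $M\ge1$, let $\Theta_M$ consist of those $\theta$ for which every matrix has norm at most $M$ and $R_0,R\ge M^{-1}I$. Give $\Theta_M$ the complete metric $\int_0^T|\theta-\theta'|dt$. Every model satisfying the assumptions belongs to some $\Theta_M$. The letter $L$ denotes varying constants, always independent of $N$.

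## III. Auxiliary control problems

By standard LQ theory [15, Ch. 6], the equation
$$
\begin{gathered}
\dot P+PA+A^\top P+C^\top PC+Q-\Lambda^\top\mathcal R\Lambda=0,\qquad P(T)=0,\\
\mathcal R=R+D^\top PD,\qquad \Lambda=-\mathcal R^{-1}(B^\top P+D^\top PC),
\end{gathered}\tag{3}
$$
has a unique solution $P\ge0$, bounded uniformly on $\Theta_M$. Set
$$
\mathbf A=\begin{pmatrix}A_0&F_0\\0&A+F\end{pmatrix},\quad \mathbf C=(C_0,\tilde F_0),\quad \mathbf E=(\tilde G,C+\tilde F),\quad \mathbf H=(-H,I-\hat H).
$$
For $v=(v_0,v_1)\in\mathcal U_0^2$, let $X=(x,\mu)$ solve
$$
\begin{aligned}
dx&=(A_0x+F_0\mu+B_0v_0)dt+(\mathbf CX+D_0v_0)dW_0,\\
d\mu&=((A+F)\mu+Bv_1)dt,\qquad X(0)=\Xi.
\end{aligned}\tag{4}
$$
With $\sigma=\mathbf EX+Dv_1$, define
$$
J_0=\tfrac12\big(\|x-H_0\mu\|_{Q_0}^2+\|v_0\|_{R_0}^2\big),\qquad
J_1=\tfrac12\big(\|\mathbf HX\|_Q^2+\|\sigma\|_P^2+\|v_1\|_R^2\big).\tag{5}
$$

**Problem 2.** Find $v$ such that $v_0$ minimizes $J_0(\cdot,v_1)$ and $v_1$ minimizes $J_1(v_0,\cdot)$.

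A solution generates the decentralized *mean-field strategy*
$$
\begin{gathered}
\tilde u_0=v_0,\qquad \tilde u_i=v_1+\Lambda\chi_i,\\
d\chi_i=(A+B\Lambda)\chi_i\,dt+((C+D\Lambda)\chi_i+\sigma)dW_i,\qquad\chi_i(0)=0.
\end{gathered}\tag{6}
$$

## IV. Consistency condition

Let $Y=(p,q,y)$ and $Z=(Z_p,Z_q,Z_y)$ solve the adjoint equations
$$
\begin{aligned}
dp&=-[A_0^\top p+C_0^\top Z_p+Q_0(x-H_0\mu)]dt+Z_p\,dW_0,\\
d\binom qy&=-\Big[\mathbf A^\top\binom qy+\mathbf C^\top Z_q+\mathbf H^\top Q\mathbf HX+\mathbf E^\top P\sigma\Big]dt+\binom{Z_q}{Z_y}dW_0,
\end{aligned}\tag{7}
$$
with $Y(T)=0$. By Itô's formula, the gradients of $J_0$ in $v_0$ and of $J_1$ in $v_1$ are
$$\mathcal D(v)=\big(R_0v_0+B_0^\top p+D_0^\top Z_p,\ \ Rv_1+B^\top y+D^\top P\sigma\big).\tag{8}$$
By convexity, Problem 2 is equivalent to the *CC system* consisting of (4), (7) and $\mathcal D(v)=0$. We call this system *well posed* if, for all $\Xi$ and $\varphi\in\mathcal U_0^2$, the equation $\mathcal D(v)=\varphi$ has a unique solution, and $\|v\|\le L(\|\varphi\|+|\Xi|)$.

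**Remark 1.** A consistent solution of Problems 2 and 3 of [3] solves our CC system, and its strategy is (6). In the notation of [3], the optimal minor control satisfies $v-\mathbb E^0v=\Lambda(z-\mathbb E^0z)$. Adding the equations for $\check y_1$ and $\check y_2$ shows that their sum is its adjoint process. The process $\check y_1-P(z-\mathbb E^0z)$ solves a backward equation with an $\mathcal F^0$-adapted source, whence $\mathbb E^0\check\beta_1^1=P\sigma$. Thus $q=\check y_0$ and $y=\mathbb E^0\check y_1+\check y_2$ satisfy (7), and the optimality conditions give $\mathcal D=0$ after conditioning. This comparison uses the optimal controls themselves. The terms containing $\eta$ in the feedback and in the backward drift printed in [3, Prop. 2] should be absent, since the minor state has no $dW_0$ term.

We look for a relation $Y=KX$, where
$$K=\begin{pmatrix}k&l\\g&e\\f&w\end{pmatrix}$$
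has $n\times n$ blocks. Denote its block columns by $K_x,K_\mu$ and its first and last block rows by $K^p,K^y$. Put $\mathcal R_0=R_0+D_0^\top kD_0$ and
$$
\hat{\mathbf A}=\begin{pmatrix}A_0^\top&0\\0&\mathbf A^\top\end{pmatrix},\quad
\Gamma=\binom{C_0^\top k}{\mathbf C^\top g},\quad
\hat{\mathbf E}=\binom0{\mathbf E^\top},\quad
\mathbf Q=\binom{Q_0(I,-H_0)}{\mathbf H^\top Q\mathbf H+\mathbf E^\top P\mathbf E}.
$$
With a prime denoting $-d/dt$, substitution gives $K(T)=0$ and
$$
\begin{aligned}
K'={}&K\mathbf A+\hat{\mathbf A}K+\mathbf Q+\Gamma\mathbf C-(K_xB_0+\Gamma D_0)\mathcal R_0^{-1}(B_0^\top K^p+D_0^\top k\mathbf C)\\
&-(K_\mu B+\hat{\mathbf E}PD)\mathcal R^{-1}(B^\top K^y+D^\top P\mathbf E).
\end{aligned}\tag{9}
$$
The corresponding controls are
$$v_0=-\mathcal R_0^{-1}(B_0^\top K^p+D_0^\top k\mathbf C)X,\qquad v_1=-\mathcal R^{-1}(B^\top K^y+D^\top P\mathbf E)X,\tag{10}$$
and $Z=K_x(\mathbf CX+D_0v_0)$. Define
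$$\kappa=M^{-3},\qquad \Omega=\{K:\ k^s>-\kappa I\}.$$
On compact subsets of $\Omega$, the matrix $\mathcal R_0^s$ is positive definite, uniformly over all coefficient values allowed in $\Theta_M$. Let $\mathcal O_M$ be the set of $\theta\in\Theta_M$ for which (9) has a solution $K:[0,T]\to\Omega$ with $K(T)=0$.

**Proposition 1.** *If $\theta\in\mathcal O_M$, the CC system is well posed, and its solution is given by (10).*

*Proof.* Use $\mathcal D(v)=\varphi$ to eliminate $v$ from (4) and (7). Put $\phi=Y-KX$, and let $\psi$ be its diffusion coefficient. The part of $\psi$ depending on $Z$ is $Z+K_xD_0R_0^{-1}D_0^\top Z_p$. This map has a bounded inverse, because $\mathcal R_0$ does. We may therefore use $(X,\phi,\psi)$ as unknowns. Equation (9) cancels $X$ from the drift of $\phi$. Hence $(\phi,\psi)$ solves a linear backward equation with bounded coefficients and $\phi(T)=0$, and then $X$ solves a linear forward equation. Existence, uniqueness and the bound follow. ∎

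**Theorem 1.** *For all $n,m\ge1$, $T>0$ and $M\ge1$, the set $\mathcal O_M$ is open and dense in $\Theta_M$.*

## V. Generic solvability

In this section (9) is run backwards in time, with the coefficients as controls.

### A. Elementary moves

Call a coefficient value *mild* if $C=D=\tilde F=\tilde G=0$, $R_0=R=I$, $|D_0|\le\frac12$, and all other norms are at most one. For mild values, (9) does not involve $P$ and is smooth near $\overline\Omega$.

The following moves have duration $\tau$. Unmentioned coefficients vanish, except that $R_0=R=I$. We write $\iota=(1,0,\dots,0)\in\mathbb R^{1\times m}$, and $\nu$ is a unit vector. Points of the graph of $K$ are written $(x,\mu;p,q,y)$. In (M1)–(M6), the stated invertible linear map transports this graph as long as $K$ remains finite.

- **(M1)** $B_0=\nu\iota$. With $S=\tau\nu\nu^\top$, we have $x\mapsto x+Sp$ and $K\mapsto K-K_x(I+Sk)^{-1}SK^p$.
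- **(M2)** $B=\nu\iota$. With the same $S$, we have $\mu\mapsto\mu+Sy$ and $K\mapsto K-K_\mu(I+Sw)^{-1}SK^y$.
- **(M3)** $\tau F_0=\Phi$. Then $x\mapsto x-\Phi\mu$ and $y\mapsto y+\Phi^\top q$. The blocks $k,g$ are unchanged, $l\mapsto l+k\Phi$, and $w\mapsto w+f\Phi+\Phi^\top e+\Phi^\top g\Phi$.
- **(M4)** Only $Q_0,H_0$ are used. Then $p\mapsto p+\tau Q_0(x-H_0\mu)$.
- **(M5$^\pm$)** $Q=I$, $H=\mp I$. Then $q\mapsto q\pm\tau(\mu\pm x)$ and $y\mapsto y+\tau(\mu\pm x)$. Thus (M5$^+$) adds $\tau I$ to each of $g,e,f,w$.
- **(M6)** $Q\ge0$, $H=\hat H=I$. Then $q\mapsto q+\tau Qx$, which adds $\tau Q$ to $g$.
- **(M7)** $A_0=\pm I/2$. This multiplies $k,g$ by $\exp(\pm\tau)$ and $l,e,f$ by $\exp(\pm\tau/2)$.
- **(M8)** Only $C_0,\tilde F_0$ are used. Then $K'=\Gamma\mathbf C$, a linear equation.

In (M1) and (M2), any $S\ge0$ is obtained in time $\operatorname{tr}S$ by alternating rank-one pieces. Fine alternation keeps the accumulated matrix arbitrarily close to the segment $[0,S]$.

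If $\langle x,p\rangle<0$, the choice $S=xx^\top/|\langle x,p\rangle|$ in (M1) cancels $x$ in time $|x|^2/|\langle x,p\rangle|$. Likewise (M2) cancels $\mu$ if $\langle\mu,y\rangle<0$.

Finally, for any matrix $V$, finitely many moves (M4) add $\tau V$ to $l$ in time $O(\tau)$, changing $k$ by $O(\tau)$. Indeed, with $Q_0=\nu\nu^\top$, the vector $H_0\nu$ can be any point of the unit ball.

### B. Tame matrices

Call $K\in\Omega$ *$h$-tame* if no solution issued from $K$, with piecewise constant mild coefficients, meets $\partial\Omega$ within duration $h$. Any matrix reached from it in this way after a duration $\tau<h$ is $(h-\tau)$-tame.

Let $\mathcal T_h$ be the set of limits $\hat K=\lim K_j/\rho_j$, where each $K_j$ is $h$-tame and $\rho_j\to\infty$. Put $\mathcal T=\bigcup_{h>0}\mathcal T_h$. Three properties follow directly.

- Every $\hat K\in\mathcal T$ has $\hat k^s\ge0$.
- The linear moves (M3) and (M8), of duration $\tau<h$, map $\mathcal T_h$ into $\mathcal T_{h-\tau}$.
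- For every $S\ge0$, the map (M1) preserves $\mathcal T$. So does (M2), at any $\hat K$ with $\hat w^s\ge0$.

For the last property, apply the move with $S/\rho_j$ to $K_j$, and note that $I+SV$ is invertible when $S\ge0$ and $V^s\ge0$.

**Lemma 1.** *An $h$-tame matrix satisfies $w^s\ge-h^{-1}I$. In particular, $\hat w^s\ge0$ on $\mathcal T$.*

*Proof.* Suppose $\nu^\top w\nu<-1/h$. After decreasing $h$ slightly, this inequality and tameness survive any sufficiently short preliminary moves. The move (M2) gives
$$K-\frac{\tau}{1+\tau\nu^\top w\nu}K_\mu\nu\nu^\top K^y.$$
The scalar factor tends to $+\infty$ at a duration less than $h$. Hence $\hat K=-K_\mu\nu\nu^\top K^y$ belongs to $\mathcal T$.

If $n\ge2$, use preliminary moves (M5$^+$) and (M4) to make $f^\top\nu$ and $l\nu$ linearly independent. Then $\hat k=-(l\nu)(f^\top\nu)^\top$ violates $\hat k^s\ge0$. The case $n=1$ is in the Appendix. ∎

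**Lemma 2.** *The range of $\hat K\in\mathcal T$ contains no nonzero vector $(0,q,0)$. If $n\ge2$, it contains no nonzero vector $(p,0,0)$.*

*Proof.* An $h$-tame matrix stays finite under moves (M1)–(M6) of total duration less than $h$. Indeed, blow-up in (M1) or (M2) would force $\nu^\top k\nu$ or $\nu^\top w\nu$ to tend to $-\infty$, and the other moves are affine in $K$. These moves therefore cannot send a nonzero point of its graph to a point with $x=\mu=0$.

If $Y=\hat KX$, the graphs of the $K_j$ contain points $(X/\rho_j;K_jX/\rho_j)$ converging to $(0;Y)$. It suffices to move $(0;Y)$, in time $O(\epsilon)$, to a point where $\langle x,p\rangle<0$, $\langle\mu,y\rangle<0$, and both cancellation times are $O(\epsilon)$. These properties persist at nearby points, which gives a contradiction.

For $Y=(0,q,0)$, apply in turn (M3) with $\Phi=\epsilon^2I$, (M2) with $S=\epsilon I$, (M3) with $\Phi=-2\epsilon^2I$, and (M4) with $Q_0=H_0=I$, $\tau=\epsilon$. The result is
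$$x=2\epsilon^5q,\quad p=-(\epsilon^4-2\epsilon^6)q,\quad \mu=\epsilon^3q,\quad y=-\epsilon^2q.$$

For $Y=(p,0,0)$, normalize $|p|=1$, choose $\nu\perp p$, and put $d=\epsilon^5(\nu+\epsilon^4p)$. Apply in turn (M1) with $S=dd^\top/\langle d,p\rangle$, (M5$^+$) with $\tau=\epsilon$, (M2) with $S=\epsilon I$, (M3) with $\Phi=\epsilon p\nu^\top$, and (M5$^-$) with $\tau=3\epsilon$. Then $p$ is unchanged, and
$$x=d-\epsilon^8p,\quad \mu=\epsilon^2d,\quad y=-2\epsilon^6\nu+o(\epsilon^6).$$
Both endpoints have the required properties. ∎

**Lemma 3.** *If $\hat K\in\mathcal T$ and $\hat kd=\hat k^\top d=0$, then $\hat gd=0$.*

*Proof.* Suppose $\hat gd\ne0$, with $|d|=\frac12$. Starting from $K_j$, use $B_0=\epsilon b\iota$, $D_0=d\iota$ and a matrix $\tilde F_0$, where $|b|,|\tilde F_0|\le1$. Put $\tilde K=K/\rho_j$, and change the clock by $d\tau=(\rho_j^{-1}+d^\top\tilde kd)\,dr$. Then
$$\frac{d\tilde K}{dr}=(\rho_j^{-1}+d^\top\tilde kd)\tilde\Gamma\mathbf C-(\epsilon\tilde K_xb+\tilde\Gamma d)(\epsilon b^\top\tilde K^p+d^\top\tilde k\mathbf C).$$
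This equation is polynomial in $\tilde K$ and $\rho_j^{-1}$. Its first block is $d\tilde k/dr=-\epsilon^2\tilde kbb^\top\tilde k$, which preserves $\tilde kd=\tilde k^\top d=0$. As $j\to\infty$, the solutions therefore converge to the solution of
$$\frac{d\hat K}{dr}=-\epsilon(\epsilon\hat K_xb+\hat\Gamma d)b^\top\hat K^p$$
on compact intervals of its existence, and the elapsed time $\tau$ tends to zero. The limiting solution thus stays in $\mathcal T$.

Evaluate it at $r=\lambda/\epsilon$ and let $\epsilon\to0$. Its last block converges to
$$\hat w-\lambda(\tilde F_0^\top\hat gd)(\hat l^\top b)^\top.$$
If $\hat l\ne0$, we can choose $b,\tilde F_0$ so that the two vectors are nonzero and point in the same direction. Large $\lambda$ then contradicts Lemma 1. Hence $\hat l=0$. The same conclusion holds after a short move (M3), so $\hat k=0$ as well.

A short move (M8) with $C_0=0$, $\tilde F_0=I$ adds $\tau\hat g$ to $\hat w$. We may therefore assume $\hat w\ne0$. The kernel of $(\hat f,\hat w)$ has dimension at least $n$ and is not $\{x=0\}$. It contains some $X=(x,\mu)$ with $x\ne0$. Since $\hat g\ne0$, there is a $C_0$ with $C_0^\top\hat gC_0x\ne0$. After a short move (M8) with this $C_0$ and $\tilde F_0=0$, we have $\hat KX=(0,q,0)$ with $q\ne0$. This contradicts Lemma 2. ∎

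### C. Tame solutions do not blow up

Fix a step function $\theta^0\in\Theta_M$ with $|D_0|<M$, and $\delta\in(0,1)$. For this $\theta^0$, the matrix $\mathcal R_0^s$ is uniformly positive definite on all of $\Omega$, so $\mathcal R_0^{-1}$ is bounded there.

The *relaxed system* is the following convex combination of the vector fields (3) and (9). Give weight $1-\delta$ to $\theta^0$. Give weight $\delta_1=\delta/n$ to each of the $n$ mild values $B_0=B=\nu\iota$, where $\nu$ runs through the standard basis and the other coefficients are as in Section V-A. Then
$$
\begin{aligned}
K'={}&-(1-\delta)(K_xB_0+\Gamma D_0)\mathcal R_0^{-1}(B_0^\top K^p+D_0^\top k\mathbf C)\\
&-\delta_1K_xK^p-K_\mu S_1K^y+O(1+|K|),
\end{aligned}\tag{11}
$$
where $S_1=(1-\delta)B\mathcal R^{-1}B^\top+\delta_1I$.

A relaxed solution with $K$ in a compact subset of $\Omega$ is a uniform limit of ordinary solutions obtained by rapid periodic switching with these weights. This follows from weak convergence of the switching indicators and Gronwall's inequality. The same argument for (3) alone shows that $P$ keeps its sign and its bound.

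**Lemma 4.** *If a relaxed solution is $h$-tame at every time in $(t_*,s]$, it is bounded there.*

*Proof.* Suppose it is unbounded. We may assume that $\theta^0$ is constant on the interval. Let $|K|_\infty$ be the largest absolute entry. Call $t$ a *record time* if it maximizes $|K|_\infty$ on $[t,s]$. Take any record times $t_j\downarrow t_*$ and put
$$\rho_j=|K(t_j)|_\infty\to\infty,\qquad \tilde K_j(r)=K(t_j+r/\rho_j)/\rho_j.$$
These functions are uniformly bounded and, by (11), uniformly Lipschitz. A subsequence converges locally uniformly on $[0,\infty)$ to $\hat K(r)\in\mathcal T_h$, with $\hat K(0)\ne0$. Note that $r$ runs forwards in time.

If $d=D_0\mathcal R_0^{-1}\eta$ or $d=D_0\mathcal R_0^{-\top}\eta$ with $|\eta|\le1$, the definition of $\mathcal R_0$ gives
$$|d|+|d^\top kd|\le L.\tag{12}$$
Since $0\le k^s+\kappa I\le L\rho_jI$, it follows that $|\tilde k_j^sD_0\mathcal R_0^{-1}|\le L\rho_j^{-1/2}$.

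*Step 1.* We claim that, at every $r$,
$$d^\top\hat kd=0\quad\Longrightarrow\quad\hat kd=\hat k^\top d=\hat gd=0.\tag{13}$$
Assume the left side at $r_0$. Then $\hat k^sd=0$ there. Applying (M2) with $\epsilon S$ and letting $\epsilon\to0$ also gives $d^\top\hat lS\hat fd\le0$ for every $S\ge0$. By (11),
$$\frac{d}{dr}(d^\top\tilde k_jd)=(1-\delta)a^\top\mathcal R_0^{-1}b+\delta_1d^\top\tilde k_j^2d+d^\top\tilde l_jS_1\tilde f_jd+O(\rho_j^{-1}),$$
where
$$b=B_0^\top\tilde k_jd+D_0^\top\tilde k_jC_0d,\qquad a+b=2B_0^\top\tilde k_j^sd+2D_0^\top\tilde k_j^sC_0d.$$
We have $b^\top\mathcal R_0^{-1}b\ge0$. The consequence of (12) shows that $(a+b)^\top\mathcal R_0^{-1}b\to0$ as $j\to\infty$ and $r\to r_0$. The upper limit of the derivative is therefore at most $-\delta_1|\hat k(r_0)d|^2$.

If $\hat k(r_0)d\ne0$, then $d^\top\hat kd$ becomes negative just after $r_0$, which is impossible. Lemma 3 now gives (13).

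*Step 2.* By (12) and (13), the matrices $\tilde k_jD_0\mathcal R_0^{-1}$, $\tilde g_jD_0\mathcal R_0^{-1}$ and $\mathcal R_0^{-1}D_0^\top\tilde k_j$ tend to zero at each $r$. Dominated convergence in (11) yields
$$\frac{d\hat K}{dr}=\hat K_x\hat S_0\hat K^p+\hat K_\mu\hat S_1\hat K^y.\tag{14}$$
Here $\hat S_0$ and $\hat S_1$ are weak-$*$ limits of $(1-\delta)B_0\mathcal R_0^{-1}B_0^\top+\delta_1I$ and $S_1$. They are bounded, with symmetric parts at least $\delta_1I$. By (14), the graph of $\hat K$ is transported by
$$dx/dr=-\hat S_0p,\qquad d\mu/dr=-\hat S_1y,\qquad (p,q,y)\ \text{constant}.$$

*Step 3.* Suppose a point of the graph has $y\ne0$. Then $\langle\mu,y\rangle\to-\infty$ as $r\to\infty$.

- If $p\ne0$, also $\langle x,p\rangle<0$ for large $r$, and (M1) cancels $x$.
- If $p=0$, then $x$ is constant. The move (M3) with $\Phi=x\mu^\top/|\mu|^2\to0$ cancels $x$ and adds only the constant $\langle x,q\rangle$ to $\langle\mu,y\rangle$.

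In both cases we obtain an element of $\mathcal T$ with $\langle\mu,\hat w\mu\rangle<0$, contrary to Lemma 1. Hence $\hat f=\hat w=0$.

A point starting with $\mu=0$ now keeps $\mu=0$. If it had $p\ne0$, we would reach $\langle x,\hat kx\rangle<0$. Thus $\hat k(0)=0$, and $\hat g(0)=0$ by (13). The move (M3) with $\Phi=-\epsilon\hat e(0)$ produces the last block $-\epsilon\hat e(0)^\top\hat e(0)$, so $\hat e(0)=0$.

Therefore $\hat l(0)$ is the only nonzero block of $\hat K(0)$. For $n\ge2$ this contradicts Lemma 2. The case $n=1$ is finished in the Appendix. ∎

### D. Resetting the solution

Let $K[\omega]$ have $w=\omega I$ and all other blocks zero. For $0<\gamma\le1$, consider the open strip
$$\Omega_\gamma=\{K\in\Omega:\ \lambda_{\min}(k^s)<-\kappa\exp(-\gamma)\}.$$

**Lemma 5.** *Every $K\in\Omega_\gamma$ can be steered inside $\Omega$ arbitrarily close to $K[1/\gamma]$ in time at most $L\gamma$, where $L$ depends only on $n$. The coefficients used are piecewise constant, are allowed in $\Theta_M$, and have $C=D=\tilde F=\tilde G=0$.*

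*Proof.* Each operation below is performed with arbitrarily small error. The operations can be composed, because their ideal effects are continuous in $K$ and, before the last step, stay in the open set $\Omega_\gamma$.

*Step 1: replacing $w$ by any matrix.* Let $n\ge2$; for $n=1$ see the Appendix. Let $d$ be a unit eigenvector for the least eigenvalue of $k^s$. Then $k^\top d\ne0$. A very short move (M6) makes $gd$ and $k^\top d$ linearly independent. Use (M7) until $\kappa+d^\top kd=\epsilon$, which takes less than $\gamma$.

Now take $D_0=Md\iota$, $R_0=M^{-1}I$ and $|\tilde F_0|\le1$. All blocks except $w$ are constant, and
$$w'=\tilde F_0^\top g\tilde F_0-\epsilon^{-1}(\tilde F_0^\top gd)(\tilde F_0^\top k^\top d)^\top.$$
By independence, the last term can be a positive multiple of any rank-one matrix. We can thus make any prescribed change of $w$ in time $O(\epsilon)$, with error $O(\epsilon)$. Finally reverse (M7). For small $\epsilon$ the total time is below $3\gamma$.

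In the next two steps we ignore the resulting value of $w$.

*Step 2: multiplying $(l,e,f)$ by any $\lambda>0$.* Set $w=\omega I$, where $1+\tau\omega=1/\lambda$, and apply (M2) with $S=\tau I$. This multiplies $l,e,f$ by $\lambda$. Throughout the move, $k$ and $g$ change by $O(\tau)$. Let $\tau\to0$.

*Step 3: reaching $(l,e,f)=(k,g,I)$.* Multiply by $\tau$, add $\tau V$ to $l$ by (M4), and multiply by $1/\tau$. As $\tau\to0$, this adds any matrix $V$ to $l$. Using (M5$^+$) in the middle instead adds $I$ to both $e$ and $f$.

Make $g$ invertible by a very short move (M6). Bring $(l,e,f)$ to zero by Step 2, and then make $e=f=I$. Set $l=(g^{-1}-I)/\tau$ and apply (M1) with $S=\tau I$. The blocks $k,g,f$ change by $O(\tau)$, while $e$ becomes
$$I-g(I+\tau k)^{-1}(g^{-1}-I)=g+O(\tau).$$
Finally set $l=k$.

*Step 4.* Multiply $(l,e,f)$ by $\lambda$, set $w=\lambda^2I$, and follow (M2) along $S=\tau I$ for $0\le\tau\le\gamma$. The solution is
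$$\frac1{1+\lambda^2\tau}\begin{pmatrix}k&\lambda k\\g&\lambda g\\\lambda I&\lambda^2I\end{pmatrix}.$$
It stays in $\Omega$, and its endpoint tends to $K[1/\gamma]$ as $\lambda\to\infty$. Step 1 has been used a fixed number of times, which gives the bound on the duration. ∎

**Lemma 6.** *There is $h_0=h_0(n,m,M,T)>0$ with the following property. If $\omega\ge0$ and $|K(s)-K[\omega]|\le h_0$, then the solution of (9) exists in $\Omega$ on $[s-h_0,s]\cap[0,T]$, for any coefficients allowed in $\Theta_M$. The same holds for the relaxed system.*

*Proof.* Suppose that the solution exists on $[t,s]$, with $s-t\le h_0$ and $|k|,|g|\le\kappa/2$. Given $X(t)$, solve (4) with the controls (10) and the $dW_0$ term dropped. By (9), $Y=KX$ satisfies (7) with the $dW_0$ terms dropped.

Put $\zeta=(x,\mu,p,q)$. Since $|\mathcal R_0^{-1}|\le2M$, we have $|v_0|+|Z_p|+|Z_q|\le L|\zeta|$. Using $B^\top y=-\mathcal Rv_1-D^\top P\mathbf EX$, we obtain
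$$|\dot\zeta|\le L(|\zeta|+|v_1|),\qquad \frac d{dt}\langle\mu,y\rangle\le-\frac{|v_1|^2}{2M}+L|\zeta|^2,$$
with $L$ independent of $\omega$. Let $a=\sup_{[t,s]}|\zeta|$ and $b^2=\int_t^s|v_1|^2$. At time $s$ we have $|(p,q)|\le h_0a$ and $\langle\mu,y\rangle\ge-h_0a^2$. For small $h_0$, integration gives
$$b^2\le2M\langle\mu,y\rangle(t)+Lh_0a^2,\qquad \sup|(p,q)|\le Lh_0a+L\sqrt{h_0}\,b,\qquad a\le2|X(t)|+L\sqrt{h_0}\,b.$$

Taking $\mu(t)=0$ yields $|k(t)|,|g(t)|\le Lh_0$, which is at most $\kappa/4$ for small $h_0$. For general $X(t)$, the equation for $y$ gives $|y(t)|\le L(1+\omega)(a+b)$. The three inequalities then imply $a+b\le L_\omega|X(t)|$, and hence $|K(t)|\le L_\omega$.

Continuation proves the first claim. The bounds confine $K$ to a fixed compact subset of $\Omega$, so they pass to the relaxed system. ∎

### E. Proof of Theorem 1

The vector fields (3) and (9) are Lipschitz in $(\theta,P,K)$ when $P\ge0$ is bounded and $K$ lies in a compact subset of $\Omega$. Gronwall's inequality therefore shows that $\mathcal O_M$ is open.

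Step functions $\theta^0$ with $|D_0|<M$ are dense in $\Theta_M$. Fix one, together with $\delta\in(0,1)$ and $h<h_0/2$. Choose $\gamma$ so that the duration in Lemma 5 is at most $h$.

Start at $s=T$ with $K=K[0]$, and follow the relaxed system backwards. If it reaches time $0$ inside $\Omega$, stop. Otherwise its maximal interval in $\Omega$ is $(t_*,s]$, where $t_*\le s-h_0$ by Lemma 6.

- If $K$ is bounded, it converges to a point of $\partial\Omega$. It therefore lies in $\Omega_\gamma$ at some $t\in(t_*,t_*+h)$.
- If $K$ is unbounded, Lemma 4 gives $t\in(t_*,t_*+h)$ at which it is not $h$-tame. From there, mild coefficients lead to $\Omega_\gamma$ within duration $h$.

In either case, leave the relaxed system at time $t$, reach $\Omega_\gamma$, and use Lemma 5 to come within $h_0$ of $K[1/\gamma]$. This intervention lasts at most $2h$. Then resume the relaxed system and repeat. An intervention that reaches time $0$ is truncated there.

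Each intervention is preceded by at least $h_0/2$ of relaxed motion, so there are at most $2T/h_0$ of them. The resulting path is continuous on $[0,T]$ and lies in $\Omega$. Replacing its relaxed parts by sufficiently rapid switching gives $\theta\in\mathcal O_M$ with
$$\int_0^T|\theta-\theta^0|dt\le L(\delta T+hT/h_0),$$
where $L$ depends only on $n,m,M$. Since $\delta$ and $h$ are arbitrary, $\mathcal O_M$ is dense. ∎

## VI. Asymptotic and exact optimality

**Definition 1.** The *loss* of a decentralized strategy $u$ is
$$\varepsilon_N(u)=\Big[\mathcal J_0(u)-\inf_{\mathcal U_0}\mathcal J_0(\cdot,u_{-0})\Big]+\frac1N\Big[\mathcal J_{soc}(u)-\inf_{\mathcal U_{-0}}\mathcal J_{soc}(u_0,\cdot)\Big].$$

Asymptotic $\varepsilon$-optimality in [3] means $\varepsilon_N\to0$, and Problem 1 asks for $\varepsilon_N=0$.

We use the Hilbert norm $|u|_N^2=\|u_0\|^2+N^{-1}\sum_{i\ge1}\|u_i\|^2$. Given any decentralized $u$, put $\bar u=N^{-1}\sum_{i\ge1}\mathbb E^0u_i$. Let $X$ and $\sigma$ correspond to $v=(u_0,\bar u)$, and define
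$$d\chi_i=[A\chi_i+B(u_i-\bar u)]dt+[C\chi_i+D(u_i-\bar u)+\sigma]dW_i,\qquad\chi_i(0)=0.$$
With $\check u_i=u_i-\bar u-\Lambda\chi_i$, set
$$I_0(u)=J_0(u_0,\bar u),\qquad I_1(u)=J_1(u_0,\bar u)+\frac1{2N}\sum_{i\ge1}\|\check u_i\|_{\mathcal R}^2.$$

**Lemma 7.** *For every decentralized $u$,*
$$|\mathcal J_0-I_0|+|N^{-1}\mathcal J_{soc}-I_1|\le LN^{-1}(|u|_N^2+|\Xi|^2).$$

*Proof.* Normalize $|u|_N^2+|\Xi|^2=1$. Sums run over $1\le i\le N$. Both $\sum\mathbb E^0(u_i-\bar u)$ and $\sum\mathbb E^0\chi_i$ vanish. Itô's formula for $\langle P\chi_i,\chi_i\rangle$ therefore gives
$$\frac1N\sum\big(\|\chi_i\|_Q^2+\|u_i-\bar u\|_R^2\big)=\|\sigma\|_P^2+\frac1N\sum\|\check u_i\|_{\mathcal R}^2.$$
Consequently $I_0$ and $I_1$ are obtained from $\mathcal J_0$ and $N^{-1}\mathcal J_{soc}$ by replacing $(x_0,x^{(N)},x_i)$ with $(x,\mu,\mu+\chi_i)$.

The errors $\Delta=x^{(N)}-\mu$, $\Delta_0=x_0-x$ and $\Delta_i=x_i-\mu-\chi_i$ start at zero and satisfy
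$$
\begin{aligned}
d\Delta&=\Big[(A+F)\Delta+\frac BN\sum(u_i-\mathbb E^0u_i)\Big]dt+\frac1N\sum(Cx_i+Du_i+\tilde Fx^{(N)}+\tilde Gx_0)dW_i,\\
d\Delta_0&=(A_0\Delta_0+F_0\Delta)dt+(C_0\Delta_0+\tilde F_0\Delta)dW_0,\\
d\Delta_i&=(A\Delta_i+F\Delta)dt+(C\Delta_i+\tilde F\Delta+\tilde G\Delta_0)dW_i.
\end{aligned}
$$
Gronwall's inequality bounds $\|x_0\|^2+\|X\|^2+N^{-1}\sum(\|x_i\|^2+\|\chi_i\|^2)$ by $L$. The summands in the first equation are orthogonal. Hence each error has squared norm at most $L/N$. Conditioning gives $\mathbb E^0\Delta=\mathbb E^0\Delta_0=0$, which proves the estimate for $\mathcal J_0$.

The spaces of $\mathcal F^i$-adapted processes annihilated by $\mathbb E^0$ are mutually orthogonal. As in the Hájek projection method, Bessel's inequality gives
$$\sum\big(\|\mathbb E^i\Delta\|^2+\|\mathbb E^i\Delta_0\|^2\big)\le L/N.$$
Conditioning the third equation on $\mathcal F^i$ then gives $\sum\|\mathbb E^i\Delta_i\|^2\le L/N$.

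The cross term in the $i$-th cost pairs $\Delta_i-H\Delta_0-\hat H\Delta$ with the $\mathcal F^i$-adapted process $Q(\chi_i+\mathbf HX)$. We may replace the former by its $\mathbb E^i$ projection. By the Cauchy–Schwarz inequality, the average of these cross terms is $O(1/N)$. The quadratic error terms have the same order. ∎

Let $\mathcal D_N(u)$ consist of the gradient of $\mathcal J_0$ in $u_0$ and the gradient of $N^{-1}\mathcal J_{soc}$ in $u_{-0}$. Define $\mathcal D_N^\infty(u)$ in the same way from $I_0,I_1$. The differences in Lemma 7 are quadratic forms in $(u,\Xi)$, so polarization gives
$$|\mathcal D_N(u)-\mathcal D_N^\infty(u)|_N\le LN^{-1}(|u|_N+|\Xi|).\tag{15}$$
The Hessians of $\mathcal J_0$ in $u_0$ and of $N^{-1}\mathcal J_{soc}$ in $u_{-0}$ lie between $M^{-1}I$ and $LI$. Completing the square yields
$$L^{-1}|\mathcal D_N(u)|_N^2\le\varepsilon_N(u)\le L|\mathcal D_N(u)|_N^2.\tag{16}$$

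**Theorem 2.** *Assume (H1), (H2) and (SA). If $v$ solves the CC system, the strategy (6) satisfies*
$$\varepsilon_N(\tilde u)\le LN^{-2}(\|v\|^2+|\Xi|^2)\qquad\text{for all }N\ge1.$$

*Proof.* For $\tilde u$ we have $\bar u=v_1$ and $\check u_i=0$. It is therefore an equilibrium for $I_0,I_1$, and $\mathcal D_N^\infty(\tilde u)=0$. Also $|\tilde u|_N\le L(\|v\|+|\Xi|)$. Apply (15) and (16). ∎

**Theorem 3.** *Assume (H1), (H2) and (SA), and let the CC system be well posed. There is $N_0$, independent of $\Xi$, such that Problem 1 has a unique solution $u^N$ for each $N\ge N_0$. Moreover, $|u^N-\tilde u|_N\le L|\Xi|/N$.*

*Proof.* We first show that the linear part of $\mathcal D_N^\infty$ has an inverse bounded uniformly in $N$. Take $\Xi=0$. The variables $(u_0,\bar u,\check u)$, subject to $\sum\mathbb E^0\check u_i=0$, parametrize all decentralized strategies. One recovers $u$ by substituting $u_i-\bar u=\check u_i+\Lambda\chi_i$ in the equation for $\chi_i$. This change of variables and its inverse are bounded uniformly in $N$.

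Consider $\mathcal D_N^\inf(u)=\varphi$. The team's equation says that $u_{-0}$ minimizes $I_1-\langle\varphi_{-0},u_{-0}\rangle$. In the new variables this problem separates into two. The first is strongly convex in $\check u$, and has a unique solution of norm at most $L|\varphi|_N$. The second reads $\nabla_{v_1}J_1(u_0,\bar u)=\bar\varphi$, where $\bar\varphi$ depends only on $\varphi$ and $\|\bar\varphi\|\le L|\varphi|_N$. Together with the major agent's equation, it becomes $\mathcal D(u_0,\bar u)=(\varphi_0,\bar\varphi)$. Well-posedness now gives the uniform inverse.

By (15) and a Neumann series, the linear part of $\mathcal D_N$ also has a uniformly bounded inverse for large $N$. Thus $\mathcal D_N$ has exactly one zero, which by (16) is the unique solution of Problem 1. The estimate follows from $|\mathcal D_N(\tilde u)|_N\le L|\Xi|/N$. ∎

Proposition 1 and Theorems 1–3 together prove the main result.

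**Theorem 4.** *Let $n,m\ge1$, $T>0$ and $M\ge1$ be arbitrary. For every $\theta$ in the $L^1$-open and dense set $\mathcal O_M\subset\Theta_M$, there are constants $L,N_0$ such that, for all initial states:*

1. *the CC system has a unique solution;*
2. *the mean-field strategy (6), (10) satisfies $\varepsilon_N(\tilde u)\le L|\Xi|^2/N^2$ for all $N\ge1$;*
3. *for $N\ge N_0$, Problem 1 has a unique solution, lying within $L|\Xi|/N$ of $\tilde u$.*

**Remark 2.** The constants depend on $\theta$. The coefficients constructed in Section V make $\mathcal R_0$ nearly singular for a short time, so their constants can be very large.

## VII. Examples

In both examples $m=1$, $R_0=R=1$, $\xi=0$, and unlisted coefficients vanish.

**Example 1 (the order $N^{-2}$ is attained).** Let $n=1$ and $\xi_0=B=\tilde G=Q=\hat H=1$. Then $v=0$ and $\tilde u_i=-\tanh(T-t)x_i$. Multiply all minor controls by $1+\epsilon$. The minor states remain independent and centered, so the cost per agent is
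$$\tfrac12\big[(1-N^{-1})\|x_1\|^2+\|u_1\|^2\big].$$
Without the term $N^{-1}$, its derivative at $\epsilon=0$ vanishes by optimality. With that term, the derivative is therefore $\|\tilde u_1\|^2/N$. By (16), $\varepsilon_N(\tilde u)\ge cN^{-2}$ for some $c>0$.

**Example 2 (some coefficients must be excluded).** Let $n=2$ and
$$
\begin{gathered}
\xi_0=D_0=B=\binom10,\qquad C_0=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad Q_0=Q=\begin{pmatrix}1&0\\0&0\end{pmatrix},\\
H=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad H_0=\lambda I,\qquad \lambda>\frac{1+T}{T-\tanh T}.
\end{gathered}
$$
We show that $\inf_N\inf_u\varepsilon_N(u)>0$.

Write $s=T-t$. Here $dx^1=v_0\,dW_0$ and $dx^2=x^1dW_0$. The team's best response in Problem 2 is $v_1^*=-\tanh(s)(\mu^1-x^1-x^2)$. Under this response, $p^2=0$ and
$$p^1=sx^1-\lambda\big[s(x^1+x^2)+\tanh(s)(\mu^1-x^1-x^2)\big].$$
The major agent's gradient is thus
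$$\psi=av_0-bx^1,\qquad b=\lambda(s-\tanh s),\qquad a=1+s-b.$$
In this example, conditioning and averaging the finite-population gradients gives exactly $\mathcal D(u_0,\bar u)$. Strong convexity gives $\|\bar u-v_1^*\|\le\|\mathcal D(u_0,\bar u)\|$. With $v_0=u_0$, (16) therefore implies $\|\psi\|^2\le L\varepsilon_N(u)$.

Since $a(0)<0<a(T)$, the function $a$ vanishes at some $t_*\in(0,T)$. On $[0,t_*]$ we have $b\ge1$ and $|a|\le L(t_*-t)$. The function $V=\mathbb E|x^1|^2$ satisfies $\dot V=\mathbb Ev_0^2$. Hence, for some $c>0$,
$$\dot V-\frac{cV}{(t_*-t)^2}\ge-\frac{2c\,\mathbb E\psi^2}{(t_*-t)^2}.$$
Multiply by $\exp(-c/(t_*-t))$ and integrate over $(0,t_*)$. Since $V$ is bounded and $V(0)=1$, we obtain $\exp(-c/t_*)\le L\|\psi\|^2$. This proves the claim.

## Appendix: scalar states

Throughout this Appendix, $n=1$.

**Completion of Lemma 1.** Use short preliminary moves to arrange successively $l\ne0$ by (M4), $ke\ne lg$ by (M6), $e\ne f$ by (M1), and $ef\ne0$ by (M5$^+$). Then $\hat K=-(l,e,w)^\top(f,w)\in\mathcal T$ has rank one, with $\hat k>0$, $\hat g\ne0$ and $\hat e\ne\hat f$.

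For $\beta\in\mathbb R$, take $\tilde F_0=1$ and $B_0=\beta D_0$, with $D_0\ne0$ small enough for these values to be mild. Since $\hat k>0$, the solutions divided by $\rho_j$ converge to the solution of
$$\hat K'=-\beta^2\hat K_x\hat K^p/\hat k-\beta\hat K_x\mathbf C-\beta\hat\Gamma\hat K^p/\hat k.$$
On rank-one matrices, this flow is $\exp(-\beta^2\tau)$ times the map (M3) with $\Phi=-\beta\tau$. As $\mathcal T$ is a cone, it contains the image of $\hat K$ under (M3) for every real $\Phi$.

The last block of this image is $(\hat e+\Phi\hat g)(\hat f+\Phi\hat g)/\hat g$, which is positive for a suitable $\Phi$. The rank, $\hat k$, $\hat g$ and $\hat e-\hat f$ are unchanged. We may thus assume $\hat w>0$.

Under (M8), the initially vanishing determinant $\Delta=\hat k\hat w-\hat l\hat f$ has initial derivative
$$(\tilde F_0\hat g-C_0\hat f)(\tilde F_0\hat k-C_0\hat l).$$
This can be made negative, because $\hat g\hat l-\hat f\hat k=\hat k(\hat e-\hat f)\ne0$. Hence $\mathcal T$ contains a matrix with $\hat w>0$ and $\Delta<0$. The map (M2) changes its first block to $(\hat k+S\Delta)/(1+S\hat w)$, which is negative for large $S$. This is a contradiction. ∎

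**Completion of Lemma 4.** The sequence of record times was arbitrary. Step 3 therefore shows that $|K|_\infty=|l|$ at all record times near $t_*$. The row vector
$$kD_0\mathcal R_0^{-1}=\frac{kD_0R_0^{-1}}{1+kD_0R_0^{-1}D_0^\top}$$
is bounded for $k>-\kappa$, since these coefficients are constant. Thus (11) gives
$$l'=-\big[(1-\delta)kB_0\mathcal R_0^{-1}B_0^\top+\delta_1k+S_1w\big]l+O(1+|K|).$$
The bracket is bounded below, by Lemma 1 and $k>-\kappa$. The running maximum $\rho(t)=\max_{[t,s]}|K|_\infty$ consequently satisfies $\rho'\le L(1+\rho)$ almost everywhere near $t_*$. It is therefore bounded, a contradiction. ∎

**Completion of Step 1 in Lemma 5.** Short moves (M4) and (M6) make $gl\ne fk$. Use (M7) to reach $k=-\kappa+\epsilon$. For $|C_0|,|\tilde F_0|\le1$, take
$$D_0=M\iota,\qquad R_0=M^{-1}I,\qquad B_0=-C_0D_0,\qquad A_0=-C_0^2/2.$$
Then $k$ and $g$ are constant, the derivatives of $l,e,f$ are bounded uniformly in $\epsilon$, and
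$$w'=-\epsilon^{-1}(\tilde F_0g-C_0f)(\tilde F_0k-C_0l)+O(1).$$
The product can have either sign. Any prescribed change of $w$ is thus achieved in time $O(\epsilon)$, with error $O(\epsilon)$. Reversing (M7) completes the step. ∎
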